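# Learning a Block Markov Decision Process before decoding it

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Block Markov Decision Process (BMDP) emits $n$ observable contexts from $S$ latent states. Clustering-based methods first assign the contexts to latent states and then estimate the latent dynamics, so their guarantees begin only after order $n$ episodes. We ask what can be learned earlier, while almost every context is still unseen.

For reachable BMDPs with fixed $S$, action set and horizon $H$, we show that the optimal value can always be estimated from polynomially fewer than $n$ episodes. When rewards depend on the context only through its latent state, the sample complexity at any small fixed accuracy is $\Theta(n^{1-1/k})$ for an explicit integer $k=k(S,H)$. For long horizons and $S=3,4,5,\ldots$, this integer is $3,5,7,10,15,21,30,\ldots$, and it grows like $3^{S/3}$. Arbitrary rewards raise the exponent by no more than one additional latent state does. For long horizons and almost every latent kernel, the entire latent model can be learned from $O(\sqrt n)$ episodes, and this order is sharp. Some identifiable latent models nevertheless require $\Omega(n)$ episodes.

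## 1 Introduction

### 1.1 Motivation

Van Vuren, Sloothaak, Wolf and Sanders [1] prove that the optimal regret after $T$ steps in a reachable and identifiable BMDP is of order $\sqrt T+n$, up to logarithms. They attribute the first term to learning the latent dynamics, and the second to learning which context belongs to which latent state. Their algorithm solves the second task first.

Must the tasks come in this order? The decoding function has $n$ unknown entries, whereas the latent dynamics have a bounded number. It is therefore conceivable that an agent can learn the latent dynamics, or at least the optimal value against which its regret is measured, long before it can decode. It would then know what decoding is worth before paying for it.

### 1.2 Learning without decoding in Block MDPs

After $K=o(n)$ episodes, all but $o(n)$ contexts are unseen, and most of the others have been seen once. Occasionally, however, episodes meet in a common context. Groups of $j$ episodes joined in this way first appear when $K$ is of order $n^{1-1/j}$.

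These meetings matter because an optimal policy maximizes separately in each context. Suppose that an action leads to a reward with a probability that differs between two hidden states. Single visits reveal the average of this probability. Double visits reveal its second moment. Triple visits determine both probabilities and the proportions of the two states, and hence the optimal value. This suggests a threshold of $n^{2/3}$ for this example.

Over several rounds, the relevant groups of episodes are trees. We determine exactly how many episodes these trees must contain.

### 1.3 Summary of results

Throughout, $S\ge3$, the number of actions $A\ge2$, the horizon $H\ge2$ and $\eta>1$ are fixed and known. Constants may depend on these, but never on $n$. As in [1], the reward function $r$ is known and the initial context is uniform. The decoding function $f$, the latent kernel $p$ and the emission kernel $q$ are unknown. We write $v^*$ for the optimal expected return of an episode.

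#### 1.3.1 Structural properties

**Definition 1.1** ([1]). A BMDP is *$\eta$-reachable* if all ratios
$$
\frac{p(s_2\mid s_1,a)}{p(s_3\mid s_1,a)},\qquad \frac{p(s_1\mid s_2,a)}{p(s_1\mid s_3,a)},\qquad \frac{q(x\mid s)}{q(y\mid s)}\ \ \big(x,y\in f^{-1}(s)\big),\qquad \frac{|f^{-1}(s_1)|}{|f^{-1}(s_2)|}
$$
are at most $\eta$.

The second condition of [1], $\mathcal I$-identifiability, keeps the latent states statistically separated; see Appendix A.1. Our upper bounds do not need it. Our worst-case lower bounds hold even under it.

**Definition 1.2.** The *color* of a context $x$ is its reward table $c(x)=(r_h(x,a))_{h,a}$. A BMDP has *latent rewards* if $c(x)$ depends only on $f(x)$. Its *latent model* is then $\Gamma=(\alpha,p,c)$, where $\alpha(s)=|f^{-1}(s)|/n$ and $c(s)$ is the color of the contexts in state $s$.

The agent sees colors, but many latent states can share a color. The hard instances of [1], for example, have latent rewards with two colors.

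#### 1.3.2 Lower bound

Define, with the maximum taken over integers,
$$
k(S,H)=\max\Big\{(2e+1)\,i_1\cdots i_L\ :\ 0\le L\le H-2,\ \ e\ge0,\ \ i_\ell\ge1,\ \ e+\sum_{\ell=1}^L i_\ell\le S-2\Big\}.\tag{1}
$$

**Theorem 1.3.** There are $\mathcal I,\varepsilon_0,c_0>0$ such that the following holds for all large $n$. Let an adaptive algorithm output $\hat v$ after $K\le c_0n^{1-1/k(S,H)}$ episodes. Then
$$
\mathbb P\big[|\hat v-v^*|>\varepsilon_0\big]>1/3
$$
on some $\eta$-reachable and $\mathcal I$-identifiable BMDP with latent rewards, two colors and uniform emissions.

#### 1.3.3 Algorithm and upper bound

Algorithm 1 in Section 4 plays fixed action sequences and counts trees of episodes. It never estimates $f$.

**Theorem 1.4.** Let $\varepsilon\in(0,1)$. On every $\eta$-reachable BMDP, Algorithm 1 satisfies $|\hat v-v^*|\le\varepsilon$ with probability at least $2/3$ in each of the following cases.

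1. The rewards are latent and $K\ge C\varepsilon^{-C}n^{1-1/k(S,H)}$.
2. The rewards are arbitrary and $K\ge C_\varepsilon\, n^{1-1/k(S+1,H)}$.

For latent rewards and every fixed $\varepsilon\le\varepsilon_0$, the sample complexity is therefore
$$
\Theta\big(n^{1-1/k(S,H)}\big).
$$
There are no logarithmic factors, and the exponent does not depend on $\varepsilon$, $A$ or $\eta$. The first values of $k(S,H)$ are:

| $S$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| $H=2$ | 3 | 5 | 7 | 9 | 11 | 13 | 15 | 17 |
| $H=3$ | 3 | 5 | 7 | 10 | 15 | 21 | 28 | 36 |
| $H\ge4$ | 3 | 5 | 7 | 10 | 15 | 21 | 30 | 45 |

For $H\ge S/3+1$ and $j\ge0$, Appendix A.2 shows that
$$
k(3j+4,H)=5\cdot3^j,\qquad k(3j+5,H)=7\cdot3^j,\qquad k(3j+6,H)=10\cdot3^j.\tag{2}
$$

For arbitrary rewards we do not determine the exponent exactly. The two theorems place the corresponding $k$ between $k(S,H)$ and $k(S+1,H)\le\frac53k(S,H)$. We also make no attempt to optimize the constants or the dependence on $\varepsilon$.

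#### 1.3.4 Learning the whole latent model

Typical latent models are much easier than those in Theorem 1.3. Section 2.4 defines a rank condition called *minimality*. Let $\operatorname{dist}(\Gamma,\Gamma')$ be the largest entrywise difference between two latent models, minimized over relabelings of the states.

We say that two latent models *cannot be distinguished in $K(n)$ episodes* if, for infinitely many $n$, no algorithm using $K(n)$ episodes names the correct one with probability at least $2/3$ on every BMDP that has uniform emissions and one of these latent models.

**Theorem 1.5.**

1. Let $\mathcal K$ be a compact set of minimal latent models with a common coloring. On every $\eta$-reachable BMDP with latent model $\Gamma\in\mathcal K$, Algorithm 1 returns $\hat\Gamma$ such that, with probability at least $2/3$,
$$
\operatorname{dist}(\hat\Gamma,\Gamma)\le C_{\mathcal K}\Big(\frac{\sqrt n}{K}+\frac1{\sqrt K}\Big).
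$$
If $H\ge2S-1$, then for every $\alpha$ and every nonconstant coloring, almost every $p$ gives a minimal model.
2. Let $\Gamma$ be minimal, with rational $\alpha$, two states of the same color, and strict reachability inequalities. Every neighborhood of $\Gamma$ contains a model at positive distance from $\Gamma$ that cannot be distinguished from it in $c_0\sqrt n$ episodes, for some $c_0>0$.
3. There are two reachable and identifiable latent models at positive distance that cannot be distinguished in $c_0n$ episodes, for some $c_0>0$.

### 1.4 Summary of proof techniques

#### 1.4.1 Proof of the lower bound

We combine moment matching with the scarcity of collisions, a strategy from distribution testing [8]. The main new ingredient is a nested construction that makes the effects of moment matching multiply. At level $\ell$, we spend $i_\ell$ states to build a feature that is orthogonal to the first $i_\ell-1$ powers of the preceding signal. Only this feature carries the next signal. At the last level, $e+1$ states carry two distributions with $2e$ equal moments. Detecting the difference takes $(2e+1)i_1\cdots i_L$ joined episodes, however they merge or branch.

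#### 1.4.2 Proof of the upper bound

We run partition refinement on the union of two candidate models. A round that creates $i$ new cells multiplies the number of episodes in a tree by at most $i$. Until the models are told apart, every cell contains states of both. This limits the number of cells to $S$ rather than $2S$, and leads to the same optimization problem (1).

### 1.5 Related literature

#### 1.5.1 Estimation in block models

The approach of [1] builds on clustering algorithms for block Markov chains [3] and BMDPs [2]. Latent rewards are also assumed in [4]. Jedra et al. [2] estimate $p$ after decoding, using $\omega(n)$ transitions. They also prove that learning a near-optimal policy takes $\Omega(n)$ transitions. We know of no earlier guarantee for $p$ or $v^*$ in this model from polynomially fewer than $n$ episodes.

Subgraph counts are a standard estimator for random graph models [14]. Theorem 1.5(3) is an analogue of the impossibility of parameter estimation in very sparse stochastic block models [17].

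#### 1.5.2 Estimating a value without learning a policy

The closest work in aim is that of Kong, Valiant and Brunskill [6], which builds on [5] and is extended in [7]. They estimate the optimal value of a linear contextual bandit from a number of samples sublinear in the dimension. That setting has one round and observed features. Here the exponent arises from the composition of several Bellman updates through hidden states.

#### 1.5.3 Moments, trees and bisimulation

The factor $2e+1$ in (1) is the classical number of moments needed to identify a mixture of $e+1$ coins [9]. It is also known that tree-shaped tests characterize probabilistic bisimulation [10], and that tree counts characterize color refinement [11]. Recent work [12, 13] gives exponential bounds on the size of distinguishing graphs of bounded treewidth. We need the exact number of leaves of a distinguishing tree, because it sets the exponent of $n$.

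The proof of Theorem 1.5 adapts two familiar ideas. Three views identify a hidden state [15], and similarity transformations preserve the law of an aggregated Markov chain [16].

## 2 Model definitions

### 2.1 Block Markov Decision Processes

The contexts form the set $[n]$, and $f:[n]\to[S]$. The distribution $q(\cdot\mid s)$ is supported on $f^{-1}(s)$, and
$$
P(y\mid x,a)=p(f(y)\mid f(x),a)\,q(y\mid f(y)).
$$
An episode is a sequence $(x_1,a_1,\ldots,x_H,a_H,x_{H+1})$ with $x_1$ uniform. Rewards $r_h(x,a)$ lie in $[0,1]$. With $V_{H+1}=0$, set
$$
V_h(x)=\max_a\Big\{r_h(x,a)+\sum_yP(y\mid x,a)V_{h+1}(y)\Big\},\qquad v^*=\frac1n\sum_xV_1(x).
$$
An algorithm may choose each action as a randomized function of $r$ and of everything observed so far. Reachability implies
$$
|f^{-1}(s)|\ge n/(\eta S),\qquad P(y\mid x,a)\le\eta^3/n.\tag{3}
$$

### 2.2 Latent models and skeletons

Fix a finite set $\mathcal C$ of colors. A latent model $(\alpha,p,c)$ is an MDP on $\mathcal Z=[S]$, with initial law $\alpha\ge1/(\eta S)$ and operators $P_ag(s)=\sum_{s'}p(s'\mid s,a)g(s')$.

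For arbitrary rewards we use a *skeleton* $(\alpha,\beta,p)$. This is an MDP on $\mathcal Z=\mathcal C\times[S]$ whose initial law $\alpha$ gives mass at least $1/(\eta S)$ to each latent state. Each $\beta(\cdot\mid s)$ is a law on $\mathcal C$, and
$$
P_ag(c,s)=\sum_{c',s'}p(s'\mid s,a)\,\beta(c'\mid s')\,g(c',s').
$$
In the skeleton of a BMDP, $\alpha$ is the law of $(c(x),f(x))$ for uniform $x$, and $\beta(\cdot\mid s)$ is the law of $c(x)$ under $q(\cdot\mid s)$.

In both cases, rewards are read off from the color, and $P_ag$ depends only on the latent state. By backward induction, a BMDP has the same optimal value as its latent model or skeleton. We write $1_c$ for the indicator of color $c$.

### 2.3 Tree moments

Let $\tau$ be a rooted tree with a color on each vertex and an action on each edge. Its *degree* is its number of leaves, not counting the root. Suppose the root has color $c$, and edges with actions $a_j$ lead to subtrees $\tau_j$. Define
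$$
g_\tau=1_c\prod_jP_{a_j}g_{\tau_j},\qquad m_\tau(\Gamma)=\sum_{z\in\mathcal Z}\alpha(z)g_\tau(z).
$$
In a BMDP, $m_\tau$ is the probability that all colors match when the root receives a uniform context and every child receives an independent transition from its parent.

### 2.4 Minimal latent models

Let $D_c$ be the diagonal matrix of $1_c$. A *word* of length $j$ is a product $w=D_{c_0}P_{a_1}D_{c_1}\cdots P_{a_j}D_{c_j}$. A latent model is *minimal* if, as $w$ ranges over words of length at most $(H-1)/2$, both the row vectors $\alpha w$ and the column vectors $w\mathbf 1$ span $\mathbb R^S$.

## 3 Lower bound

### 3.1 Proof outline

Part 1 constructs two latent models $\Gamma^0$ and $\Gamma^1$. Part 2 chooses rewards for which their optimal values differ. Part 3 shows that they cannot be distinguished until $k=k(S,H)$ episodes have joined.

### 3.2 Proof of Theorem 1.3

#### Part 1: Construction of the two models

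Fix a maximizer in (1). By Appendix A.2, it has $e\ge1$ and $e+\sum_\ell i_\ell=S-2$. Put $d_0=1$ and $d_\ell=i_1\cdots i_\ell$, so that $k=(2e+1)d_L$.

State $S$ receives one color, and all states of $\mathcal S_0=[S-1]$ receive another. Choose
$$
\mathcal S_0\supset\mathcal S_1\supset\cdots\supset\mathcal S_L,\qquad|\mathcal S_{\ell-1}\setminus\mathcal S_\ell|=i_\ell .
$$
Then $|\mathcal S_L|=e+1$. For $1\le\ell\le L$, the *atoms of level $\ell$* are the set $\mathcal S_\ell$ and the $i_\ell$ singletons in $\mathcal S_{\ell-1}\setminus\mathcal S_\ell$.

The following lemma is proved in Appendix B.1.

**Lemma 3.1.** For every $\xi>0$, there are rational probability vectors $w^0,w^1\in\mathbb R^{e+1}$ within $\xi$ of uniform, and vectors $z^0,z^1\in\mathbb R^{e+1}$ whose $2e+2$ entries are distinct and nonzero, such that $\sum_iw_i^bz_i^b=0$ and $\sum_iw_i^b(z_i^b)^t$ does not depend on $b\in\{0,1\}$ for $t\le2e$.

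Let $\alpha^b$ equal $1/S$ outside $\mathcal S_L$ and $\frac{e+1}Sw^b$ on $\mathcal S_L$. Write $\langle g\rangle_b=\sum_s\alpha^b(s)g(s)$. If $g$ is constant on $\mathcal S_L$, this does not depend on $b$ and we drop the subscript.

Define the following functions on $[S]$.

- Let $\phi_0=1_{\{S\}}-1/S$.
- For $1\le\ell\le L$, let $\psi_\ell$ vanish outside $\mathcal S_{\ell-1}$, have mean zero, and take distinct nonzero constant values on the atoms of level $\ell$.
- For $1\le\ell\le L$, let $\phi_\ell$ vanish outside $\mathcal S_{\ell-1}$. On an atom $E$ of level $\ell$, set
$$
\phi_\ell(E)=\Big(\langle1_E\rangle\prod_{E'\ne E}\big(\psi_\ell(E)-\psi_\ell(E')\big)\Big)^{-1},
$$
where $E'$ ranges over the other atoms of that level.
- Let $\psi_{L+1}$ equal $z^b$ on $\mathcal S_L$ and vanish elsewhere. It is the only one of these functions that depends on $b$.

The mean of $\phi_\ell\psi_\ell^t$ is the divided difference of $z\mapsto z^t$ at $i_\ell+1$ points. Hence
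$$
\langle\phi_\ell\psi_\ell^t\rangle=0\qquad\text{for }1\le\ell\le L\text{ and }0\le t<i_\ell.\tag{4}
$$
In particular, all these functions have mean zero. We will repeatedly use that a function with index $\ell\ge1$ vanishes outside $\mathcal S_{\ell-1}$, and that a function with index $\ell\le L$ is constant on $\mathcal S_\ell$.

Set $p^b(s'\mid s,a)=\alpha^b(s')W_a(s,s')$, where
$$
W_1(s,s')=1+\kappa\sum_{\ell=0}^L\psi_{\ell+1}(s)\phi_\ell(s'),\qquad W_a\equiv1\quad\text{for }a\ne1.\tag{5}
$$
Rows sum to one because each $\phi_\ell$ has mean zero. Choose $\xi$, and then $\kappa>0$, so small that $|W_1-1|\le1/2$ and the reachability inequalities are strict.

The functions $\phi_\ell$ are nonzero and mutually orthogonal, and $(\psi_1,\ldots,\psi_{L+1})$ separates the states. The rows of $p^b(\cdot\mid\cdot,1)$ are therefore distinct. By Appendix A.1, this gives $\mathcal I$-identifiability.

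#### Part 2: Separating the optimal values

**Lemma 3.2.** There are rewards with the prescribed two colors such that $v^*(\Gamma^0)\ne v^*(\Gamma^1)$.

*Proof.* In round $H$, the reward is $G_0=1_{\{S\}}$. All earlier rewards are independent of the state. In round $H-\ell$, for $1\le\ell\le L+1$, action 1 earns $1/2$ and every other action earns $1/2+\theta_\ell$. We choose $\theta_\ell\in[-1/2,1/2]$ below. In any remaining rounds, action 1 earns $0$ and the others earn $1$.

The Bellman recursion shows that $V_{H-\ell}-G_\ell$ is constant, where
$$
u_{\ell+1}=\kappa\sum_{j=0}^L\langle G_\ell\phi_j\rangle_b\,\psi_{j+1},\qquad G_{\ell+1}=(u_{\ell+1}-\theta_{\ell+1})_+ .
$$
Explicitly,
$$
V_{H-\ell-1}=\tfrac12+\theta_{\ell+1}+\langle V_{H-\ell}\rangle_b+G_{\ell+1}.\tag{6}
$$
Since $|W_1-1|\le1/2$, induction gives $|u_\ell|\le1/2$ and $0\le G_\ell\le1$.

We choose the thresholds so that, for each $\ell\le L$, the function $G_\ell$ is independent of $b$, is constant on $\mathcal S_\ell$, and satisfies $\langle G_\ell\phi_\ell\rangle\ne0$. This holds for $\ell=0$.

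Assume it holds for $\ell$. The terms with $j>\ell$ in $u_{\ell+1}$ vanish, because $\phi_j$ has mean zero and is supported in $\mathcal S_\ell$. The terms with $j<\ell$ are constant on $\mathcal S_\ell$. Thus
$$
u_{\ell+1}=\text{constant}+\gamma\,\psi_{\ell+1}\quad\text{on }\mathcal S_\ell,\qquad\gamma\ne0.\tag{7}
$$
If $\ell<L$, let $\theta_{\ell+1}$ be the second largest value of $u_{\ell+1}$ on $\mathcal S_\ell$. On $\mathcal S_\ell$, the function $G_{\ell+1}$ is then a positive multiple of the indicator of one atom. Since $\phi_{\ell+1}$ is nonzero on every atom, the induction continues.

For $\ell=L$, the function $u_{L+1}$ and the weights $\alpha^b$ are independent of $b$ outside $\mathcal S_L$. By (7), the law of $u_{L+1}$ under $\alpha^b$ depends on $b$. The map $\theta\mapsto\mathbb E(u-\theta)_+$ on $[-1/2,1/2]$ determines a law on that interval. We can therefore choose $\theta_{L+1}$ so that $\langle G_{L+1}\rangle_0\ne\langle G_{L+1}\rangle_1$.

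In the remaining rounds, action 1 gains at most $1/2$ through its transition, so it is not optimal. By (6), $v^*(\Gamma^b)$ equals $\langle G_{L+1}\rangle_b$ plus a constant independent of $b$. ∎

#### Part 3: Bounding what an algorithm can observe

A *$j$-pattern* is a tree $F$ whose edges are oriented and partitioned into $j$ directed paths. It has a color on each vertex and an action on each edge. The orientation is arbitrary, so paths may merge as well as branch. For a latent model, put $W_a(s,s')=p(s'\mid s,a)/\alpha(s')$ and
$$
t_F(\Gamma)=\mathbb E\prod_{(u\to v)\in F}W_{a_{uv}}(s_u,s_v).
$$
Here the $s_v$ are independent, and $s_v$ has law $\alpha$ conditioned on the color of $v$.

**Lemma 3.3.** Every $j$-pattern with $j<k$ satisfies $t_F(\Gamma^0)=t_F(\Gamma^1)$.

*Proof.* Expand the product using (5). In each term, an edge either contributes $1$ or has a *type* $\ell\in\{0,\ldots,L\}$. An edge of type $\ell$ places $\psi_{\ell+1}$ at its tail and $\phi_\ell$ at its head. The term is a power of $\kappa$ times a product of vertex factors. Each vertex factor is the conditional mean of the product of the functions placed there.

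Fix a term that is nonzero for at least one $b$. Removing an edge splits $F$ into two sides. We claim:

> Each side of an edge of type $\ell$ contains the final vertices of at least $d_\ell$ of the $j$ paths.

We use induction on the number of vertices in the side. Let $v$ be the endpoint of the edge on that side. If another edge at $v$ has type $\ell'\ge\ell$, apply the induction hypothesis to its side away from $v$ and use $d_{\ell'}\ge d_\ell$. Otherwise, all other typed edges at $v$ have type less than $\ell$, and there are three cases.

- *The vertex $v$ is the tail.* All other functions at $v$ are constant on $\mathcal S_\ell$, which supports $\psi_{\ell+1}$. The factor at $v$ is a multiple of $\langle\psi_{\ell+1}\rangle_b=0$. This case cannot occur.
- *The vertex $v$ is the head and $\ell=0$.* The path through the edge ends on this side.
- *The vertex $v$ is the head and $\ell\ge1$.* Let $t$ be the number of edges of type $\ell-1$ leaving $v$. The factor at $v$ is a multiple of $\langle\phi_\ell\psi_\ell^t\rangle$, so (4) forces $t\ge i_\ell$. The head sides of these $t$ edges are disjoint. By induction, at least $i_\ell d_{\ell-1}=d_\ell$ paths end in them.

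This proves the claim. If $2e+1$ edges of type $L$ left a common vertex, at least $(2e+1)d_L=k$ paths would end in their head sides. Hence every vertex carries $\psi_{L+1}$ to a power at most $2e$. All other functions are constant on $\mathcal S_L$. By Lemma 3.1, each vertex factor is independent of $b$. ∎

The next proposition passes from patterns to adaptive algorithms. It is proved in Appendix B.2.

**Proposition 3.4.** Let $k\in\{2,3,\ldots,\infty\}$. Suppose two latent models have rational weights, give each color the same mass, and have equal $t_F$ for all $j$-patterns with $j<k$. Then there are $B\in\mathbb N$ and $c_0>0$ with the following property. Whenever $B$ divides $n$, there are two priors on BMDPs with these respective latent models, uniform emissions and one common reward function. For every algorithm using $K\le c_0n^{1-1/k}$ episodes, the two resulting laws of the observations have total variation distance at most $1/4$.

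Apply this to $\Gamma^0$ and $\Gamma^1$, and let $\varepsilon_0$ be one third of the gap in Lemma 3.2. An estimator that is $\varepsilon_0$-accurate with probability at least $2/3$ on every instance would force a total variation distance of at least $1/3$. This proves Theorem 1.3 when $B$ divides $n$.

For other $n$, add the fewer than $B$ remaining contexts to state $S$. This changes the initial law, the emission law and the value by $O(1/n)$. It changes the law of the observations by $O(K/n)=o(1)$, so the conclusion persists. ∎

## 4 Algorithm description

### 4.1 Outer loop

For latent rewards, let $k=k(S,H)$. Let $\mathcal M$ be the set of latent models that use only the at most $S$ colors occurring in $r$.

For arbitrary rewards, first round $r$ down to multiples of $\varepsilon/(2H)$. This changes $v^*$ by at most $\varepsilon/2$. Let $\mathcal C$ be the resulting finite grid of colors, let $k=k(S+1,H)$, and let $\mathcal M$ be the set of skeletons.

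In either case $\mathcal M$ is compact. Let $\mathcal T$ be the finite set of trees of degree at most $k$ and depth at most $H$. Put
$$
M=\Big\lfloor\frac K{k|\mathcal T|}\Big\rfloor,\qquad d(\tau)=\max\{1,\deg\tau\},\qquad\sigma_\tau^2=\sum_{j=1}^{d(\tau)}\frac{n^{j-1}}{M^j}.
$$

> **Algorithm 1.**
> 1. For each $\tau\in\mathcal T$, compute $\hat m_\tau$ as in Section 4.2.
> 2. Choose $\hat\Gamma\in\arg\min_{\Gamma\in\mathcal M}\max_{\tau\in\mathcal T}|m_\tau(\Gamma)-\hat m_\tau|/\sigma_\tau$.
> 3. Return $\hat\Gamma$ and $\hat v=v^*(\hat\Gamma)$.

### 4.2 Tree moment routine

Split $\tau$ into $d=d(\tau)$ edge-disjoint downward paths. The first starts at the root, and each later path starts at a vertex of an earlier one. A single vertex counts as a path of length zero.

For each path, run a separate batch of $M$ episodes. These play the actions along the path and then play action 1 until the episode ends.

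A tuple $I\in[M]^d$ selects one episode from each batch. Lay each selected episode along its path. Set $Z_I=1$ if every vertex receives a context of the prescribed color, and every episode after the first starts in the context already placed at its starting vertex. Otherwise set $Z_I=0$. Return
$$
\hat m_\tau=\frac{n^{d-1}}{M^d}\sum_{I\in[M]^d}Z_I .
$$

## 5 Analysis of Algorithm 1

### 5.1 Proof outline

Part 1 bounds the error in the tree moments. Part 2 shows that the moments of degree at most $k$ determine the optimal value. Part 3 makes this implication stable. Section 5.3 then treats the whole latent model.

### 5.2 Proof of Theorem 1.4

#### Part 1: Bounding the moment errors

Let $\Gamma\in\mathcal M$ be the true latent model or skeleton. Appendix C proves the following.

**Lemma 5.1.** We have $\mathbb E\hat m_\tau=m_\tau(\Gamma)$ and $\operatorname{Var}\hat m_\tau\le(2\eta^6)^{d(\tau)}\sigma_\tau^2$.

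Let $C_1^2=3|\mathcal T|(2\eta^6)^k$. By Chebyshev's inequality, with probability at least $2/3$ we have $|\hat m_\tau-m_\tau(\Gamma)|\le C_1\sigma_\tau$ for every $\tau\in\mathcal T$. The choice of $\hat\Gamma$ then gives
$$
|m_\tau(\hat\Gamma)-m_\tau(\Gamma)|\le2C_1\sigma_\tau\qquad\text{for all }\tau\in\mathcal T.\tag{8}
$$

#### Part 2: Identifying the optimal value

**Proposition 5.2.** Suppose $\Gamma,\Gamma'\in\mathcal M$ have equal moments for all trees of degree at most $k$ and depth at most $H-1$. Then $v^*(\Gamma)=v^*(\Gamma')$.

*Proof.* Work on the disjoint union of the two MDPs. Let $\Omega$ be its set of $2S$ latent states, and let $\nu=\alpha-\alpha'$ be the signed measure formed from the two initial laws.

Let $\mathcal U(d,\ell)$ be the span of the functions $g_\tau$ of degree at most $d$ and depth at most $\ell$. Merging two roots, or adding a new root, shows that
$$
\mathcal U(d,\ell)\cdot\mathcal U(d',\ell)\subseteq\mathcal U(d+d',\ell),\qquad P_a\,\mathcal U(d,\ell)\subseteq\mathcal U(\max\{d,1\},\ell+1).\tag{9}
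$$
By assumption, $\nu$ annihilates $\mathcal U(k,H-1)$. Suppose, for a contradiction, that $\nu(V_1)\ne0$.

*Refining partitions.* For latent models, let $\mathcal P_0$ be the partition of $\Omega$ by color. It has at least two cells, because with one color the two values would be equal. For skeletons, let $\mathcal P_0=\{\Omega\}$.

Given $\mathcal P_\ell$, let $\mathcal A_\ell$ be the space of functions that depend only on the cell. Let $\mathcal B_\ell$ be the space of functions that depend only on the cell and the color. The space
$$
\mathcal W_{\ell+1}=\mathcal A_\ell+\sum_aP_a\mathcal B_\ell
$$
consists of functions on $\Omega$. Let $\mathcal P_{\ell+1}$ be the partition into their common level sets. Then $\mathcal A_{\ell+1}$ is the algebra generated by $\mathcal W_{\ell+1}$.

The Bellman recursion gives $V_{H-\ell}\in\mathcal B_\ell$. Moreover, $\nu$ annihilates $\mathcal B_0=\mathcal U(0,0)$. Hence there is an $L\le H-2$ such that $\nu$ annihilates $\mathcal B_L$ but not $\mathcal B_{L+1}$.

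For $1\le\ell\le L$, put $i_\ell=|\mathcal P_\ell|-|\mathcal P_{\ell-1}|$. Each $i_\ell$ is positive, since two equal consecutive partitions would make all later ones equal. Put $d_0=1$ and $d_\ell=i_1\cdots i_\ell$.

*The degree after $L$ rounds.* Let $\mathcal W_\ell^t$ be the span of all products of $t$ elements of $\mathcal W_\ell$. These spaces increase with $t$, because $\mathcal W_\ell$ contains the constants. If two consecutive ones are equal, they are closed under multiplication and so equal $\mathcal A_\ell$. Since $\dim\mathcal W_\ell\ge\dim\mathcal A_{\ell-1}+1$, we obtain $\mathcal A_\ell=\mathcal W_\ell^{i_\ell}$. Induction with (9) now yields
$$
\mathcal B_L\subseteq\mathcal U(d_L,L),\qquad\mathcal W_{L+1}\subseteq\mathcal U(d_L,L+1).\tag{10}
$$

*Counting states.* Each cell of $\mathcal P_L$ has $\nu$-measure zero, and every latent state has positive initial mass. Each cell therefore contains states of both models. Put $e=S-|\mathcal P_L|\ge0$. Then
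$$
e+\sum_{\ell=1}^Li_\ell=S-|\mathcal P_0|,\qquad\sum_{Q\in\mathcal P_L}(|Q|-2)=2e,\tag{11}
$$
and the summands in the second identity are nonnegative. The first identity makes $(e,i_1,\ldots,i_L)$ feasible in the definition of $k$. Thus $(2e+1)d_L\le k$.

*Constructing a witness.* Choose a color $c$ such that $\nu(1_c1_E)\ne0$ for some $E\in\mathcal P_{L+1}$. Call $Q\in\mathcal P_L$ *active* if it contains such an $E$. Let $Q$ be a smallest active cell, and fix such an $E\subseteq Q$.

For each other cell $E'\subseteq Q$ of $\mathcal P_{L+1}$, choose a function in $\mathcal W_{L+1}$ that equals $1$ on $E$ and $0$ on $E'$. Let $g$ be the product of these functions. It lies in $\mathcal A_{L+1}$ and, by (10), has degree at most $(|Q|-1)d_L$.

If $Q$ is the only active cell, then $\nu(1_cg)=\nu(1_c1_E)\ne0$. By (11), $|Q|\le2e+2$. The degree of $1_cg$ is therefore at most $(2e+1)d_L\le k$.

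If there are several active cells, then (11) gives $|Q|\le e+2$. Now $1_c1_Qg=1_c1_E$ has nonzero integral and degree at most $(e+2)d_L$. We check that its degree is at most $k$.

- If $e\ge1$, then $(e+2)d_L\le(2e+1)d_L\le k$.
- If $e=0$ and $L\ge1$, then $2d_L<(2i_L+1)d_{L-1}\le k$. The last inequality uses $i_L$ in the role of $e$ in (1).
- If $e=L=0$, the degree is at most $2\le k$.

In every case we have found an element of $\mathcal U(k,H-1)$ that $\nu$ does not annihilate. This is the desired contradiction. ∎

#### Part 3: Stability

Let $\delta(\Gamma,\Gamma')=\max_{\tau\in\mathcal T}|m_\tau(\Gamma)-m_\tau(\Gamma')|$. If $M\ge t\,n^{1-1/k}$ with $t\ge1$, then $n^{j-1}/M^j\le1/t$ for all $j\le k$. Hence (8) gives
$$
\delta(\hat\Gamma,\Gamma)\le2C_1\sqrt{k/t}.\tag{12}
$$

We use the Łojasiewicz inequality [18, Corollary 2.6.7]. It states that if $F$ and $G$ are continuous semialgebraic functions on a compact semialgebraic set, and $F=0$ implies $G=0$, then $|G|^N\le C'|F|$ for some $N$ and $C'$.

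Apply it to $F=\delta(\Gamma,\Gamma')$ and $G=v^*(\Gamma)-v^*(\Gamma')$. Both are built from polynomials and maxima. We regard colors as labels and include their reward tables among the variables. Proposition 5.2 supplies the hypothesis, since its proof uses only that rewards are a function of the label. Therefore
$$
|v^*(\hat\Gamma)-v^*(\Gamma)|^N\le C'\,\delta(\hat\Gamma,\Gamma),
$$
where $N$ and $C'$ depend only on $S,A,H,\eta$ and $|\mathcal C|$.

By (12), taking $t$ of order $\varepsilon^{-2N}$ makes the error at most $\varepsilon/2$. For latent rewards, $|\mathcal C|\le S$, which proves the first assertion. For arbitrary rewards, $|\mathcal C|$ depends on $\varepsilon$ but not on $n$. Adding the rounding error proves the second. ∎

### 5.3 Proof of Theorem 1.5

#### Part 1: Recovering minimal models

Let $\Gamma\in\mathcal K$. Choose $S$ vectors $\alpha w$ as the rows of an invertible matrix $X$, and $S$ vectors $y_j=w_j\mathbf 1$ as the columns of an invertible matrix $Y$. By compactness, they can be chosen with uniformly bounded inverses. Define $X'$ and $Y'$ from the same words in another latent model $\Gamma'$.

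Write $\odot$ for the entrywise product. Each entry of
$$
XY,\qquad XP_aY,\qquad X1_c,\qquad\alpha Y,\qquad X(y_i\odot y_j)
$$
is either identically zero or a tree moment of degree at most $2$ and depth at most $H$. Suppose these moments differ by at most a small $\delta$ between $\Gamma$ and $\Gamma'$.

Then $X'Y'=XY+O(\delta)$. The entries of $X'$ and $Y'$ lie in $[0,1]$, so both matrices have bounded inverses. The matrix $R=Y'Y^{-1}$ is thus bounded, has a bounded inverse, and satisfies $X'R=X+O(\delta)$. Comparing the remaining moments gives
$$
P'_aR=RP_a+O(\delta),\qquad1'_c=R1_c+O(\delta),\qquad\alpha'R=\alpha+O(\delta),\tag{13}
$$
and $Ry_i\odot Ry_j=R(y_i\odot y_j)+O(\delta)$.

By bilinearity, the last relation also holds for the standard basis vectors. It then reads
$$
R_{si}R_{sj}=1_{\{i=j\}}R_{si}+O(\delta).
$$
So $R$ is within $O(\delta)$ of a zero–one matrix with at most one $1$ in each row. For small $\delta$ this matrix is invertible, and hence a permutation matrix. Now (13) gives $\operatorname{dist}(\Gamma,\Gamma')=O(\delta)$. After enlarging the constant, this holds for all $\delta$.

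By (8), we may take $\Gamma'=\hat\Gamma$ and $\delta=2C_1(M^{-1/2}+\sqrt n/M)$. This proves the error bound.

For genericity, let $H\ge2S-1$ and choose a color with $1_c$ nonconstant. Minimality follows if both $(P_1^j1_c)_{0\le j<S}$ and $(\alpha P_1^j)_{0\le j<S}$ are bases. The two determinants are polynomials on the affine space of real matrices with row sums one. It suffices to show that neither vanishes identically there.

For the first, take a basis that starts with $1_c$ and ends with $\mathbf 1$. For the second, take a basis of row vectors that each sum to one, starting with $\alpha$. In each case, let the matrix send every basis vector to the next and fix the last. This matrix has row sums one and makes the corresponding determinant nonzero.

#### Part 2: Necessity of $\sqrt n$ episodes

Choose $\chi\ne0$ supported on one color class, with $\alpha$-mean zero. Define
$$
Rg=g+t\,\chi\sum_s\alpha(s)\chi(s)g(s).
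$$
Then $R\mathbf 1=\mathbf 1$, $\alpha R=\alpha$, and $R$ commutes with every $D_c$. For small $t\ne0$, the matrices $P_a'=RP_aR^{-1}$ define a reachable latent model $\Gamma'$ with the same weights and colors.

For every word $w$, the number $\alpha w\mathbf 1$ is the same in both models. Up to a product of color masses, these numbers are the values $t_F$ of the 1-patterns. Proposition 3.4 therefore applies with $k=2$.

If $P'_a=P_a$ for all $a$, then $R$ fixes every $w\mathbf 1$. Minimality would make $R$ the identity, which it is not. So $\Gamma'\ne\Gamma$. Since $\Gamma$ has only finitely many relabelings, $\Gamma'$ is none of them for small $t\ne0$.

#### Part 3: Models that require order $n$ episodes

Take $\alpha$ uniform and the two color classes of Section 3. For every action, let
$$
W^\pm(s,s')=1\pm\kappa\,1_{\{s,s'<S\}}\Big(1_{\{s=s'\}}-\frac1{S-1}\Big).
$$
For small $\kappa>0$, both models are reachable and have distinct rows. Their transition matrices have traces $1\pm\kappa(S-2)/S$, so the models are at positive distance.

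Averaging $W^\pm$ in either argument over either color class gives $1$. Integrating out leaves one at a time shows that $t_F=1$ for every pattern. Proposition 3.4 applies with $k=\infty$. ∎

## Appendix A On identifiability and the exponent

### A.1 Identifiability

A reachable BMDP is $\mathcal I$-identifiable in the sense of [1] if $\min_xI_\eta(x)\ge\mathcal I$ for all large $n$. Here $I_\eta(x)$ is the infimum, over $\tilde s\ne f(x)$ and $\zeta\in[1/\eta,\eta]$, of a sum of two nonnegative terms. The second term is
$$
n\zeta\,q(x\mid f(x))\sum_a\omega(f(x),a)\,\mathrm{KL}\big(p(\cdot\mid\tilde s,a),\,p(\cdot\mid f(x),a)\big).
$$
The weight $\omega$ is the state–action visitation frequency of the uniform policy after $x$ has been moved to $\tilde s$.

With uniform emissions, $nq(x\mid f(x))\ge1$. The first round alone gives $\omega(s,a)\ge(\alpha(s)-1/n)/(AH)$. Consequently, if $p$ is fixed and has pairwise distinct rows for some action, then identifiability holds for some $\mathcal I>0$ independent of $n$.

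### A.2 Properties of $k(S,H)$

In a maximizer of (1), the sum constraint is tight and no $i_\ell$ equals $1$. Otherwise we could increase $e$.

Each of the following moves also increases the product without increasing $L$:

- If $e=0$, remove a factor $i$ and set $e=i$.
- If $e=1$, remove a factor $2$ and set $e=3$.
- If $e=1$, lower a factor $i\ge3$ by one and set $e=2$.

Thus $e=1$ for $S=3$, and $e\ge2$ for $S\ge4$. Lowering $e$ by one in a maximizer for $S+1$ gives $k(S+1,H)\le\frac53k(S,H)$.

Now let $S\ge4$ and drop the constraint on $L$. A factor $i\ge4$ can be split into $2$ and $i-2$ without loss. If $e\ge4$, lowering it by two and adding a factor $2$ is an improvement. Finally, $7\cdot2<5\cdot3$ and $5\cdot2\cdot2<7\cdot3$. The only remaining candidates are the three products in (2). They use at most $S/3-1$ factors, so they are feasible when $H\ge S/3+1$.

## Appendix B Proofs for Section 3

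### B.1 Proof of Lemma 3.1

Start with uniform $w^0$ and with distinct nonzero points $z^0$ of mean zero. Consider the map
$$
(w,z)\mapsto\Big(\sum_iw_iz_i^t\Big)_{t=0}^{2e+1}.
$$
Its Jacobian at $(w^0,z^0)$ is invertible. Indeed, a vector in its left kernel gives a polynomial of degree at most $2e+1$ with $e+1$ double roots. By the inverse function theorem, there is a pair $(w^1,z^1)$ arbitrarily close to $(w^0,z^0)$ with the same moments of orders $0,\ldots,2e$ and a different moment of order $2e+1$.

The difference of the two laws is nonzero and annihilates all polynomials of degree at most $2e$. By Lagrange interpolation, it has at least $2e+2$ atoms. So all $2e+2$ points are distinct.

The differences of the moments of orders $1,\ldots,2e$ have a surjective derivative with respect to $(z^0,z^1)$, since this derivative is a rescaled Vandermonde matrix on distinct points. By the implicit function theorem, we can move $w^1$ to a nearby rational probability vector and restore equality of these moments by moving the points slightly. Finally, subtract their small common mean. The points remain distinct and nonzero. ∎

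### B.2 Proof of Proposition 3.4

*The priors.* Choose $B$ so that every $B\alpha^b(s)$ is an integer. Let $B_c$ be $B$ times the mass of color $c$, which does not depend on $b$. Partition the contexts into *groups*, with $n/B$ groups of size $B_c$ for each color $c$. This fixes the reward function.

Independently in each group of color $c$, choose $f$ uniformly among the assignments that give $B\alpha^b(s)$ contexts to each state $s$ of that color. Then $|f^{-1}(s)|=n\alpha^b(s)$ exactly. With uniform emissions,
$$
P(y\mid x,a)=W_a(f(x),f(y))/n.
$$

Condition on the algorithm's internal randomness, so that its actions are determined by the contexts. Under prior $b$, a sequence of observed contexts has probability
$$
n^{-K(H+1)}\ \mathbb E_f\prod_{i=1}^K\prod_{h=1}^HW_{a_{i,h}}\big(f(x_{i,h}),f(x_{i,h+1})\big).\tag{14}
$$

Form the bipartite multigraph between episodes and groups that has one edge for each observation $x_{i,h}$. Call the sequence *tame* if this multigraph is a forest and each component contains fewer than $k$ episodes.

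*Tame sequences are equally likely under the two priors.* Take $m$ distinct contexts in one group of color $c$. Their states are sampled without replacement from a multiset of size $B_c$. We count these samples by Möbius inversion over the partitions $\rho$ of the $m$ contexts. This expresses their joint law as
$$
\sum_\rho\frac{\prod_{J\in\rho}(-1)^{|J|-1}(|J|-1)!\,B_c}{B_c(B_c-1)\cdots(B_c-m+1)}\ \Lambda_\rho^b .
$$
Under $\Lambda^b_\rho$, the contexts in each part of $\rho$ share one state, and different parts receive independent states with law $\alpha^b(\cdot\mid c)$. The coefficients do not depend on $b$.

Insert this expression into (14) for every visited group. Each resulting term corresponds to a graph whose vertices are the parts and whose edges are the observed transitions.

For a tame sequence, the transitions form a forest on the groups. Splitting groups into parts creates no cycle and keeps each episode a directed path. Each component is therefore a $j$-pattern with $j<k$, and the expectation is the product of their values $t_F$. Hence (14) does not depend on $b$.

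*Most sequences are tame.* Given $f$ and the past, the next observation falls in any specified group with probability at most $\lambda=B\max W/n$.

Consider $m$ pairs of observation times that form a forest on the set of times. The probability that each pair falls in a common group is at most $\lambda^m$. Indeed, within each component of this forest, every observation after the earliest must hit a group determined by the past.

A cycle through $j\ge1$ episodes gives $j$ disjoint pairs. There are at most $(K(H+1)^2)^j$ choices for them. A component with at least $k$ episodes contains $k$ episodes joined by a forest of $k-1$ pairs. There are at most $K^k(k(H+1)^2)^{k-1}$ choices for these. Thus
$$
\mathbb P[\text{not tame}]\le\sum_{j\ge1}\big(K(H+1)^2\lambda\big)^j+K^k\big(k(H+1)^2\lambda\big)^{k-1},
$$
where the last term is omitted if $k=\infty$.

For $K\le c_0n^{1-1/k}$ and small $c_0$, this is at most $1/4$. Since the two laws agree on every tame sequence, their total variation distance is at most $1/4$. ∎

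## Appendix C Proof of Lemma 5.1

The selected episodes are independent, and each starts in a uniform context. Sum over all assignments of contexts to the vertices of $\tau$. Compared with the definition of $m_\tau$, each path after the first contributes one extra factor $1/n$. Hence $\mathbb EZ_I=n^{-(d-1)}m_\tau$, and $\hat m_\tau$ is unbiased.

If $I$ and $I'$ share no episode, then $Z_I$ and $Z_{I'}$ are independent. Suppose they share exactly $j\ge1$ episodes. The event $Z_IZ_{I'}=1$ imposes equalities between contexts at fixed positions, and these equalities connect all $2d-j$ episodes involved.

Keep a spanning tree of these equalities and integrate out its leaves one at a time. By (3), an episode has a prescribed context at a prescribed position with probability at most $\eta^3/n$. Therefore
$$
\mathbb E[Z_IZ_{I'}]\le(\eta^3/n)^{2d-j-1}.
$$
There are at most $\binom djM^{2d-j}$ such pairs $(I,I')$, so
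$$
\operatorname{Var}\hat m_\tau\le\frac{n^{2d-2}}{M^{2d}}\sum_{j=1}^d\binom djM^{2d-j}\Big(\frac{\eta^3}n\Big)^{2d-j-1}\le(2\eta^6)^d\sum_{j=1}^d\frac{n^{j-1}}{M^j}.\qquad∎
$$
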